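# Asymptopia Without a Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet shrinkage is nearly minimax for many classes and losses at once because one basis is unconditional for all of them. In several variables, smoothness may be tied to unknown directions that change with position, and no such basis is at hand.

We prove two theorems that replace the basis. The first is a general transfer principle: if a scale of classes can be recovered in the uniform norm, then a single estimator adapts, in every $L^p$ loss, to arbitrary departures from those classes on unknown sets. The second exhibits, in every dimension, a very large scale of this kind. It asks only that on each small convex set the function be nearly polynomial along *one* direction, or be a sum of a few such pieces. The directions may depend on the set arbitrarily.

One estimator is consequently minimax, within logarithmic factors for every $1<p\le\infty$, over Besov, anisotropic, mixed-smoothness, additive and multi-index classes with unknown axes and inhomogeneous components. The same estimator handles turning anisotropy and curved edges.

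**Key Words and Phrases:** Minimax Estimation, Spatial Adaptation, Structural Adaptation, Optimal Recovery, Anisotropy, Oracle Inequalities.

## 1 Adaptation in a Fixed Basis

Suppose we observe
$$Y(dx)=f(x)\,dx+n^{-1/2}W(dx),\qquad x\in[0,1]^d,\tag{1}$$
where $W$ is white noise and $f$ is a Borel function with $|f|\le1$, extended by zero to $\mathbb R^d$.

Donoho, Johnstone, Kerkyacharian and Picard [6] showed that one estimator can be nearly minimax over whole scales of classes and losses. Their argument has two parts. On a likely event, the statistical problem becomes a deterministic problem of optimal recovery. That problem is then solved for all classes and losses together, by shrinking coordinates in a common unconditional basis.

They also asked for a general theory of spatial adaptation [6, §2.5]. We develop one by keeping the first part of their argument and replacing the second.

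## 2 Several Variables

### 2.1 What is known

For $d>1$ the literature has again divided into special cases.

- ⋆ Kerkyacharian, Lepski and Picard [13], Goldenshluger and Lepski [10], and Lepski [15] treat inhomogeneous anisotropic smoothness in $L^p$ loss, extending [16]. The axes are known.
- ⋆ Goldenshluger and Lepski [9] adapt to additive multi-index structure with unknown axes. The components have homogeneous, Hölder smoothness. Their pointwise rule [8] covers single-index and anisotropic Hölder classes at a point, and isotropic Besov classes globally.
- ⋆ Juditsky, Lepski and Tsybakov [12] treat composite functions in the uniform norm. The direction varies, but the smoothness is known.
- ⋆ Model selection handles rich structure, including edges [5] and composite functions [1], in losses of quadratic or Hellinger type.

### 2.2 Two obstacles

Selection rules compare two kernels through their convolution. The correct kernel must therefore stay accurate over the whole support of a competitor. This fails when the direction of smoothness turns and the competitor is long.

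Also, pointwise bounds are usually carried to $L^p$ by a maximal inequality. The maximal operator over $\delta$-tubes in all directions has norm at least $c\delta^{1-d/p}$, as the indicator of a $\delta$-ball shows. For $p<d$ this loses a power.

Theorem 2 deals with the first obstacle, and Theorem 1 with the second.

## 3 Results

Throughout, $n$ is sufficiently large and $|E|$ denotes Lebesgue measure.

### 3.1 An ideal risk

The *levels* are the numbers $t=2^jn^{-1/2}<1$, $j=0,1,\dots$. Put
$$V_t=1/(nt^2).$$
An average of the data over a set of volume $V_t$ has standard deviation $t$.

Call a function *tame* if it is $n^2$-Lipschitz and vanishes off $[-1,2]^d$. A *scale* assigns to each level a class $\mathcal K_t$ of tame functions, with $0\in\mathcal K_t=-\mathcal K_t$. The classes need not be convex.

**Definition 1.** Let $m_f(t)$ be the least integer multiple of $V_t$ that bounds $|\{|f-g|>t\}|$ for some $g\in\mathcal K_t$. The *ideal risk* is
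$$R_p(f)=\Big(n^{-p/2}+\sum_t t^p\,m_f(t)\Big)^{1/p},\qquad R_\infty(f)=\lim_{p\to\infty}R_p(f).$$

Taking $g=0$ shows $m_f(t)\le1$. We set $m_f(t)=0$ for $t\ge1$. The ideal risk describes an oracle that attains accuracy $t$ everywhere except on the set where $f$ departs from $\mathcal K_t$. Nothing is assumed about the shape of that set.

### 3.2 Uniform recovery implies spatial adaptation

**Definition 2.** A scale is *$A$-recoverable*, for an integer $A$, if each level has a finite set $\Phi_t=-\Phi_t$ of *probes* with
$$\|\phi\|_1\le1,\qquad\|\phi\|_2^2\le1/V_t,\qquad 10^6\log n\cdot\log(\#\Phi_t+2)\le A,$$
such that every sum $u$ of four members of $\mathcal K_t$ obeys
$$\|u\|_\infty\le A\Big(t+\max_{\phi\in\Phi_t}\langle u,\phi\rangle\Big).\tag{2}$$

**Theorem 1** *(Transfer).* *For every $A$-recoverable scale there is an estimator $\hat f$, with $|\hat f|\le1$, such that for every $f$, with probability at least $1-n^{-2}$,*
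$$\|\hat f-f\|_p\le c_pA^3R_p(f)\qquad\text{for all }1\le p\le\infty.$$
*Here $c_p=C\exp\big(C\min\{(p-1)^{-1},\sqrt{\log n}\}\big)$, with $C$ absolute.*

For convex classes, the hypothesis is just a bound on a pointwise modulus of continuity, as in [4].

**Proposition 1.** *Suppose each $\mathcal K_t$ is convex and*
$$\sup\{\|g\|_\infty:\ g\in\mathcal K_t,\ g=b+e,\ \|b\|_\infty\le t,\ \|e\|_2\le n^{-1/2}\}\le A_0t.$$
*Then the scale is $A$-recoverable with $A\le C_d(A_0+\log^2n)$. Conversely, $A$-recoverability gives this bound with $A_0=3A$.*

### 3.3 One direction per convex set is enough

Let $D=\lceil\log^2n\rceil$. A bounded Borel function on a convex body $B$ is *ruled* if, for some direction, it is a polynomial of degree at most $D$ on every chord of $B$ in that direction. The polynomials on different chords need not be related.

**Definition 3.** The class $\mathcal K_t^{(k)}$ consists of the tame $g$ with the following property: on every convex body $B\subset\mathbb R^d$ with $|B|\le V_t$, the function $g$ is uniformly within $t$ of a sum of $k$ ruled functions.

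**Theorem 2** *(Ruled Scale).* *For all $d,k\ge1$ and $n\ge n_0(d,k)$, the scale $(\mathcal K_t^{(k)})$ is $A$-recoverable with $A\le(\log n)^{C_dk}$.*

Write $\hat f^{(k)}$ for the resulting estimator. Its only tuning parameter is $k$.

### 3.4 Near-minimaxity

Fix a cutoff $\chi$, supported in the unit cube and equal to one on some ball, with $|\chi|\le1$ and $|\hat\chi(\xi)|\le Ce^{-\sqrt{|\xi|}}$. Below, $U$ is an unknown $q\times d$ matrix, $q\le d$, with singular values in $[1/2,2]$. We consider four types of class, each with a rate exponent $\rho$.

**(a) Anisotropic smoothness in unknown axes.** Here $f(x)=\chi(x)F(Ux)$, with
$$|F|\le1,\qquad\|F\|_{r_i}\le1,\qquad\|\Delta_{se_i}F\|_{r_i}\le|s|^{\alpha_i}\quad(i\le q).$$
The indices satisfy $\alpha_i>0$ and $1\le r_i\le\infty$, and $\Delta$ is a difference of fixed order exceeding every $\alpha_i$. Put
$$\frac1\beta=\sum\frac1{\alpha_i},\qquad\frac1\omega=\sum\frac1{\alpha_ir_i},\qquad\gamma=\beta\Big(1-\frac1\omega\Big).$$
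The exponent is
$$\rho=\min\Big\{\frac\beta{2\beta+1},\frac{\gamma+1/p}{2\gamma+1}\Big\}\ \text{ if }\omega>1,\qquad \rho=\min\Big\{\frac\beta{2\beta+1},\frac\omega p\Big\}\ \text{ if }\omega\le1.\tag{3}$$

**(b) Mixed smoothness in unknown axes.** Again $f(x)=\chi(x)F(Ux)$ with $|F|\le1$. Now the tensor Littlewood–Paley blocks obey $\|F^{[j]}\|_r\le2^{-\alpha|j|}$, where $|j|=j_1+\dots+j_q$. The exponent is (3) with $\beta=\alpha$ and $\omega=\alpha r$.

**(c) Turning anisotropy.** There is an unknown $C_0$-Lipschitz field $O(x)$ of orthogonal matrices. For each $x\in\mathbb R^d$ there is a polynomial $P_x$ of degree at most $\alpha_1$ with
$$|f(x+O(x)y)-P_x(y)|\le\sum|y_i|^{\alpha_i},\qquad|y|_\infty\le1.$$
We assume $2\alpha_d\ge\alpha_1\ge\dots\ge\alpha_d>0$ and $\sum_i(1-\alpha_d/\alpha_i)\le1$. The last condition is automatic for $d\le3$. The exponent is $\rho=\beta/(2\beta+1)$.

**(d) Curved edges**, for $d\in\{2,3\}$ and $p\ge2$. Here $f=1_{\{G>0\}}$, where $G$ and its first two derivatives are bounded by a large constant $C_0$. Also $G\le-1/C_0$ off the cube, and $|\{|G|\le s\}|\le C_0s$ for $s<1/C_0$. The exponent is $\rho=2/((d+1)p)$.

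**Theorem 3** *(Near-Minimaxity).* *Choose at most $k$ classes of these types, counting a class of type (b) $d$ times. Let $\mathcal F$ consist of the averages of one function from each, and let $\rho$ be the least of their exponents. For $1<p\le\infty$,*
$$cn^{-\rho}\le\inf_{\tilde f}\sup_{\mathcal F}E\|\tilde f-f\|_p\le\sup_{\mathcal F}E\|\hat f^{(k)}-f\|_p\le(\log n)^Cn^{-\rho},$$
*where $c,C$ do not depend on $n$. For $p=1$ the upper bound holds with an extra factor $e^{C\sqrt{\log n}}$.*

### 3.5 Interpretation

One isotropic class of type (a) gives the $L^p$ exponents of [6]. One anisotropic class with $U=I$ gives those of [13, 10]. Several classes with $q<d$ give additive, projection pursuit and multi-index models, now with inhomogeneous components.

Definition 3 mentions none of these models. It imposes no agreement between the directions used on different sets.

Elongated sets are essential in that definition. On a small ball, $\chi(x)F(x_1)$ is nearly ruled along $x_2$ for every bounded $F$. Testing balls alone would therefore admit functions that cannot be estimated.

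## 4 Proof of Theorem 1

Put $L=100A^3$. Until §4.4, fix a level $t$ and write
$$V=V_t,\qquad\Phi=\Phi_t,\qquad H=Lt,\qquad\eta=H/(80A)\ge2t.$$
Let $[w]=\max_\Phi|\langle w,\phi\rangle|$, and let $\bar w$ denote $w$ truncated to $[-H,H]$.

### 4.1 Greedy codes

Given $w\in L^2$ and a threshold $\theta>0$, start from $\psi=0$. While some probe has $\langle w-\psi,\phi\rangle>\theta$, replace $\psi$ by $\psi+\theta V\phi$.

Each step lowers $\|w-\psi\|_2^2$ by at least $\theta^2V$. The process therefore stops within $\|w\|_2^2/(\theta^2V)$ steps, at a *code* $\psi$ with $[w-\psi]\le\theta$. At most $(\#\Phi+1)^N$ functions can be reached within $N$ steps.

For an integer $M\ge1$, let $\mathcal C_M$ be the set of sums of at most $25600A^2M$ terms $\eta V\phi$. Then $\#\mathcal C_M\le e^{A^3M}$.

### 4.2 Small sets carry few degrees of freedom

For $\psi\in\mathcal C_M$, let $\mathcal U(\psi,M)$ be the set of $v\in\mathcal K_t-\mathcal K_t$ that can be written
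$$v=b+s,\qquad|b|\le2H,\qquad[b-\psi]\le2\eta,\qquad|\{s\ne0\}|\le2MV.$$

**Lemma 1.** *The set $\mathcal U(\psi,M)$ can be partitioned into at most $e^{A^3M}$ parts of uniform diameter at most $H/4$.*

**Proof.** Fix a decomposition of each element. Consider a subset of diameter at most $T$, where $T\ge H/4$, and pick $v_0=b_0+s_0$ in it.

For $v=b+s$ in the subset, $s-s_0$ is bounded by $T+4H\le17T$. It vanishes off a set of measure $4MV$. Its greedy code at threshold $\theta=T/(8A)$ thus takes at most $74000A^2M$ steps.

If $v$ and $v'$ have the same code, then $[v-v']\le4\eta+2\theta$. By (2),
$$\|v-v'\|_\infty\le5A\eta+T/4=H/16+T/4\le T/2.$$
So sorting by code halves the bound on the diameter.

By tameness we may start from $T=8n^2$, and at most $4\log n$ halvings are needed. The logarithm of the number of parts is at most
$$296000A^2M\log n\cdot\log(\#\Phi+1)\le A^3M.\qquad∎$$

### 4.3 An optimal recovery bound

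For $1\le M\le n$, let the set $\Psi_{t,M}$ of *tests* consist of:

1. the probes;
2. the truncations $\bar\psi$, for $\psi\in\mathcal C_M$;
3. the functions $\operatorname{sgn}(v')1_{\{|v'|>H/2\}}$, for one representative $v'$ of each part of each $\mathcal U(\psi,M)$.

Then $\#\Psi_{t,M}\le e^{A^4M}$.

**Lemma 2.** *Let $f_1,f_2$ be bounded by one and supported in the cube. Put $u=f_1-f_2$ and $m=m_{f_1}(t)+m_{f_2}(t)$. Suppose that*
$$|\langle u,\psi\rangle|\le6A^2\sqrt{M/n}\,\|\psi\|_2\qquad(\psi\in\Psi_{t,M},\ 1\le M\le n).\tag{4}$$
*Write $J(h)=\int_{|u|>h}|u|$. Then for every $K\ge1$,*
$$J(H)\le4J(KH)+8KHm.\tag{5}$$

**Proof.** There is $v\in\mathcal K_t-\mathcal K_t$ such that $X=\{|u-v|>2t\}$ has measure at most $m$.

If $m=0$, then (4) applied to the probes gives $[v]\le6A^2t+2t$. By (2), $\|u\|_\infty\le H$, and so $J(H)=0$.

Otherwise $m\ge V$. Put $J=J(H)$ and $E=\int_X|u|+Hm$. Since $\int_X|u|\le J(KH)+KHm$, it suffices to prove $J\le4E$.

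Suppose $J>4E$, and let $M=\lceil J/(HV)\rceil$. Since $4HV<J\le2$, we have $M\le n$ and
$$J\le HMV\le2J,\qquad H\sqrt{MV}=L\sqrt{M/n}.$$

*Step 1: the truncation $\bar u$ has a short code.* Run the greedy process on $\bar u$ at threshold $\eta$. Suppose it makes $25600A^2M$ steps, arriving at $\psi$. Then
$$\|\bar u-\bar\psi\|_2^2\le\|\bar u-\psi\|_2^2\le\|\bar u\|_2^2-4H^2MV.$$
Also $|\langle u-\bar u,\bar\psi\rangle|\le HJ\le H^2MV$. Therefore $\bar\psi\ne0$ and
$$2\langle u,\bar\psi\rangle\ge\|\bar\psi\|_2^2+2H^2MV\ge2L\sqrt{M/n}\,\|\bar\psi\|_2.$$
This contradicts (4). So the process stops sooner, at some $\psi\in\mathcal C_M$ with $[\bar u-\psi]\le\eta$.

*Step 2: $v\in\mathcal U(\psi,M)$.* The set $Z=X\cup\{|u|>H\}$ has measure at most $m+J/H\le2MV$. Let $b=v$ off $Z$ and $b=\bar u$ on $Z$. Then $|b-\bar u|\le2t$ everywhere. Hence $|b|\le2H$ and $[b-\psi]\le2\eta$, while $v-b$ vanishes off $Z$.

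*Step 3: a sign test fails.* Let $v'$ represent the part containing $v$. Put $S=\{|v'|>H/2\}$ and $\sigma=\operatorname{sgn}(v')1_S$.

Off $X$ we have $|u-v'|\le2t+H/4\le H/3$. Thus $u\sigma=|u|\ge H/6$ on $S\setminus X$, and $\{|u|>H\}\setminus X\subset S$. It follows that
$$I:=\int_{S\setminus X}|u|\ge J-E>\tfrac34J>3E.$$
Consequently
$$\langle u,\sigma\rangle\ge I-E\ge\tfrac23I,\qquad 0<\|\sigma\|_2^2\le6I/H+m\le7I/H.$$
Since $IH\ge\frac38H^2MV$,
$$\frac{\langle u,\sigma\rangle}{\|\sigma\|_2}\ge\frac23\sqrt{\frac{IH}7}\ge0.15\,L\sqrt{M/n}.$$
This again contradicts (4). ∎

The test in Step 3 is bounded by one. It cannot concentrate on the exceptional set, and this is why no maximal inequality is needed.

### 4.4 The estimator

Define
$$m_f^*(t)=16\sum_{j\ge0}16^j\,2^{j^2}\,m_f(2^{j^2}t).$$
Suppose (4) holds at all levels. Apply (5) successively at the levels $2^{j^2}t$, with $K=2^{2j+1}$. The iteration ends because $J(h)=0$ for $h\ge2$. Dividing the result by $Lt$ gives
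$$|\{|f_1-f_2|>Lt\}|\le m^*_{f_1}(t)+m^*_{f_2}(t).\tag{6}$$

For each nonzero test $\psi$, round $\int\psi\,dY$ to the nearest multiple of $\|\psi\|_2/n$, obtaining $y_\psi$. Call a Borel function $g$ *feasible* if it is bounded by one, supported in the cube, and
$$|\langle g,\psi\rangle-y_\psi|\le3A^2\sqrt{M/n}\,\|\psi\|_2\qquad\text{for all }t,M\text{ and }\psi\in\Psi_{t,M}.$$
Any two feasible functions satisfy (4), and hence (6).

If nothing is feasible, set $\hat f=0$. Otherwise proceed as follows.

1. For each level $t$, choose a feasible $f_t$ minimizing $m^*_{f_t}(t)$. Only finitely many values are possible, so a minimizer exists.
2. Form the intervals $I_t(x)=[f_t(x)-Lt,\ f_t(x)+Lt]$.
3. Intersect them, from the largest $t$ downward, for as long as the intersection is nonempty. Let $\hat f(x)$ be its point nearest zero.

Then $|\hat f|\le1$. The estimator depends on the data through a discrete statistic, so it is measurable.

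### 4.5 The risk bound

By the Gaussian tail bound, the inequalities $|\int\psi\,dW|\le2A^2\sqrt M\|\psi\|_2$ hold for all tests, except on an event of probability at most
$$\sum_{t,M}e^{A^4M}e^{-2A^4M}\le n^{-2}.$$
Off this event $f$ is feasible. Then (6) and the choice of $f_t$ give
$$|\{x:f(x)\notin I_t(x)\}|\le2m_f^*(t).$$

The widest interval always contains $f(x)$. If $\tau$ is the largest level whose interval misses $f(x)$, then both $f(x)$ and $\hat f(x)$ lie in $I_{2\tau}(x)$, and the error is at most $4L\tau$. If no interval misses, the error is at most $2Ln^{-1/2}$. Hence, for $p<\infty$,
$$\|\hat f-f\|_p^p\le(4L)^p\Big(n^{-p/2}+2\sum_tt^pm_f^*(t)\Big).$$
Finally,
$$\sum_tt^pm_f^*(t)\le16\Big(\sum_{j^2\le\log_2n}16^j2^{-(p-1)j^2}\Big)\sum_tt^pm_f(t).$$
The sum in parentheses is at most $C\exp(C\min\{(p-1)^{-1},\sqrt{\log n}\})$. This proves Theorem 1 for finite $p$. Letting $p\to\infty$ completes the proof. ∎

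## 5 Proof of Theorem 2

We express an average over a small body through averages over larger ones, using only the directions supplied by a slightly larger convex set. The volume grows so quickly that $O(\log\log n)$ rounds suffice. Constants in this section depend only on $d$.

### 5.1 A reproducing kernel

There is a function $\kappa$ on $[-1,1]$ with $\|\kappa\|_1\le3$ and $|\kappa|\le D+2$, such that $\int\kappa P=P(0)$ whenever $\deg P\le D$.

To construct it, let $Q$ be the de la Vallée Poussin kernel reproducing trigonometric polynomials of degree $D+2$. It satisfies $\frac1{2\pi}\int|Q|\le3$ and $|Q|\le3(D+2)$. Apply it to $P(\sin\theta)\cos^2\theta$ at $\theta=0$, and substitute $s=\sin\theta$. This gives
$$\kappa(\sin\theta)=\frac{Q(\theta)+Q(\pi-\theta)}{2\pi}\cos\theta,\qquad|\theta|\le\pi/2.$$

For a vector $v$, let $\kappa_v$ be the image of $\kappa(s)\,ds$ under $s\mapsto sv$.

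Consider lists $\mathbf v=(v_1,\dots,v_s)$ that begin with $n^{-3}e_1,\dots,n^{-3}e_d$. Put $\nu_{\mathbf v}=\kappa_{v_1}*\dots*\kappa_{v_s}$. Let $a(\mathbf v)$ be the largest absolute determinant of $d$ vectors from the list. Convolving those $d$ factors first shows that $\nu_{\mathbf v}$ has a density with
$$\|\nu_{\mathbf v}\|_1\le3^s,\qquad\|\nu_{\mathbf v}\|_\infty\le3^s(D+2)^d/a(\mathbf v).\tag{7}$$

### 5.2 One round

Let $u$ be a sum of four members of $\mathcal K^{(k)}_t$. Put $\ell=4k$ and $V=V_t$, and fix $x\in[-1,2]^d$. Define
$$j_0=\lceil2d\log(3d\log n)\rceil,\qquad s_0=d+\ell j_0,\qquad\xi_0=(4s_0)^{2d}.$$

Take a list of length $s\le s_0$ whose *deficit* $\xi=V/a(\mathbf v)$ exceeds $\xi_0$. Let $\Pi$ be the sum of the segments $[-1,1]v_i$ over a $d$-tuple attaining $a(\mathbf v)$. By Cramer's rule every vector of the list lies in $\Pi$. So $\nu_{\mathbf v}$ is supported in $s\Pi$.

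With $\lambda=\xi^{1/d}/2$, the body $B=x+\lambda\Pi$ has volume $V$, and $\lambda\ge2s$. On $B$, the function $u$ is within $4t$ of a sum of ruled functions $F_1,\dots,F_\ell$. Choose $w_i$ along the ruling of $F_i$, on the boundary of $(\lambda/2\ell)\Pi$.

The signed measure
$$\nu_{\mathbf v}*(\delta_0-\kappa_{w_1})*\dots*(\delta_0-\kappa_{w_\ell})$$
is supported in $\lambda\Pi$. Its convolution with each $F_i$ vanishes at $x$, as one sees by integrating the factor $\delta_0-\kappa_{w_i}$ first. Expanding the product gives
$$|u*\nu_{\mathbf v}(x)|\le4^{\ell+1}3^st+\sum_{\mathbf v'}|u*\nu_{\mathbf v'}(x)|.\tag{8}$$
The sum runs over the $2^\ell-1$ lists obtained by appending a nonempty subset of the $w_i$.

Each $w_i$ has a coordinate of size $\lambda/2\ell$ in the basis defining $\Pi$. Hence $a(\mathbf v')\ge a(\mathbf v)\lambda/2\ell$, and every new deficit satisfies
$$\xi'\le4\ell\,\xi^{1-1/d}\le\xi^{1-1/(2d)}.\tag{9}$$

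### 5.3 Iteration

Start from the list of length $d$. Its deficit is at most $n^{3d}$. Since $u$ is $4n^2$-Lipschitz, $|u(x)-u*\nu_{\mathbf v}(x)|\le t$.

Apply (8) repeatedly, stopping a branch once its deficit is at most $\xi_0$. By (9), every branch stops within $j_0$ rounds, so all lists have length at most $s_0$. The tree has at most $2^{\ell(j_0+1)}$ nodes. Therefore
$$|u(x)|\le(\log n)^{Ck}\Big(t+\max_{\text{leaves}}|u*\nu_{\mathbf v}(x)|\Big).\tag{10}$$

It remains to produce a finite set of probes. Each $\lambda\Pi$ has volume at most one and contains the vectors $\pm n^{-3}e_i$. So all the vectors used have length at most $n^C$.

Round $x$ and these vectors to a grid of mesh $n^{-C'}$. For large $C'$, this changes $u*\nu_{\mathbf v}(x)$ by at most $t$, and preserves $a(\mathbf v)\ge V/(2\xi_0)$ at the leaves. There are at most $n^{Cs_0}$ rounded pairs $(x,\mathbf v)$ with this property. For each, take the probes
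$$\phi=\pm\frac{\nu_{\mathbf v}(x-\cdot)}{2\xi_0\,3^{s_0}(D+2)^d}.$$

By (7), $\|\phi\|_1\le1$ and $\|\phi\|_\infty\le1/V$, so $\|\phi\|_2^2\le1/V$. The denominator is at most $(\log n)^{Ck}$. Thus (10) gives (2). ∎

## 6 Discussion

### 6.1 Relations to other work

Several ingredients come from earlier work.

- Choosing a simple function subject to tests on its residuals, and then applying an interpolation inequality, goes back to Nemirovskii [17].
- The reduction to one deterministic event follows [6]. Proposition 1 adapts the duality of [4].
- The intersection of intervals is the rule of Goldenshluger and Nemirovski [11].
- A single use of (8) is close to the commutation identity of Goldenshluger and Lepski [8]. We iterate it, with fresh directions in each round.
- The greedy code is the energy argument of Frieze and Kannan [7]. The sign tests are in the manner of Yatracos [20].
- Inequality (5) is of good-$\lambda$ type [2]. Measuring smoothness by agreement off a small set is due to Calderón and Zygmund [3].

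To our knowledge, Theorems 1 and 2 are new. So is the simultaneous treatment, in all $L^p$ losses, of unknown axes and inhomogeneous components.

### 6.2 Limitations

The estimator uses exponentially many tests, and we give no efficient algorithm for it. We treat bounded functions in white noise, and we do not treat the derivative losses covered in [6].

The powers of $\log n$ are far from optimal, and methods designed for a single class have better ones. Some logarithm is unavoidable, at least in the uniform norm. An unknown orientation already costs one at a point [19].

We do not know whether the extra factor at $p=1$ is necessary.

## 7 Appendix

### 7.1 Proof of Proposition 1

We may assume $A_0\ge1$. Work in $L^2([-1,2]^d)$, and let $S$ be the set of sums $b+e$ with $\|b\|_\infty\le t$ and $\|e\|_2\le n^{-1/2}$. In terms of gauges, the hypothesis gives
$$|g(x)|\le A_0t\,(\|g\|_{\mathcal K_t}+\|g\|_S)\qquad(g\in\operatorname{span}\mathcal K_t).$$

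Apply the Hahn–Banach theorem to the diagonal of $\operatorname{span}\mathcal K_t\times L^2$. It yields $\phi_x$ with
$$t\|\phi_x\|_1\le A_0t,\qquad n^{-1/2}\|\phi_x\|_2\le A_0t,\qquad|g(x)-\langle g,\phi_x\rangle|\le A_0t\quad(g\in\mathcal K_t).$$
The probes $\pm\phi_x/A_0$, for $x$ in a grid of mesh $n^{-3}$, satisfy (2) with constant $5A_0$.

For the converse, $|\langle g,\phi\rangle|\le2t$ for every $g\in S$ and every probe. ∎

### 7.2 Proof of Theorem 3: preliminaries

Constants may now depend on the classes. Averaging approximants shows that, for an average of functions, $m_f(t)$ is at most the sum of the individual values, the numbers of directions being added. It is therefore enough to bound $R_p$ for each type separately, with $k=1$, or with $k=d$ for type (b).

We use three elementary facts.

- A convex body satisfies $|B-B|\le4^d|B|$.
- If $v\notin B-B$, then a chord of $B$ through $x$ parallel to $v$ lies in $x+[-1,1]v$.
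- For continuous $g$ it suffices to find a polynomial on each chord separately, since best uniform approximations depend measurably on the chord.

### 7.3 Types (a) and (b)

Suppose $g$ is bounded, with spectrum in $\{\xi:|\langle\xi,a_i\rangle|\le1,\ i\le d\}$, where $|\det(a_1,\dots,a_d)|>2^dd!\,V_t$. If $|B|\le V_t$, comparing volumes shows that some $a_i\notin B-B$. By Bernstein's inequality and Taylor's formula, $g$ is then within $\|g\|_\infty/(D+1)!$ of a function ruled along $a_i$ on $B$.

For type (a), choose bandwidths $h_i\le1$ with
$$\prod h_i\ge V':=CV_t\log^{3d}n.$$
Let $F_h$ be the convolution of $F$ with a product kernel of these bandwidths, whose Fourier transform is smooth, compactly supported, and equal to one near the origin. By Jackson's inequality [18],
$$F-F_h=\sum b_i,\qquad\|b_i\|_{r_i}\le Ch_i^{\alpha_i}.$$

Restrict $\hat\chi$ to $|\xi|\le\log^3n$, obtaining $\chi'$ with $|\chi-\chi'|\le n^{-2}$. Then $g(x)=\chi'(x)F_h(Ux)$ meets the spectral condition. For the $a_i$, take $c\log^{-3}n$ times the vectors $h_iU^+e_i$ and an orthonormal basis of $\ker U$, where $U^+$ is the pseudoinverse.

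Since $h_i\ge1/n$, cutting $g$ off outside the cube makes it tame, at the cost of an error $O(n^{-2})$. This gives a member of $\mathcal K^{(1)}_t$.

Now put
$$\mu(t)=(nt^{2+1/\beta})^{-\omega},\qquad t_0=n^{-\beta/(2\beta+1)}.$$
Let $t_1=1$ if $\omega\le1$, and $t_1=n^{-\gamma/(2\gamma+1)}$ otherwise. When $\omega=\infty$, we have $t_0=t_1$ and set $\mu(t_0)=1$. On $[t_0,t_1]$ we have $V_t\le\mu(t)\le1$, and the bandwidths given by
$$h_i^{\alpha_i}=t\,\mu(t)^{1/r_i}\tag{11}$$
have product $V_t$.

Use (11) with $ct$ in place of $t$ and $n/(C\log^{3d}n)$ in place of $n$. If the resulting $\mu$ exceeds one, use $g=0$ instead. Chebyshev's inequality gives
$$m_f(t)\le(\log n)^C\min\{1,\mu(t)\}+V_t.$$

If $\omega>1$, Nikol'skii's embedding theorem [18, §6.9] places $F$ in a ball of the same kind with all $r_i=\infty$ and with $\beta$ replaced by $\gamma$. The same construction then gives $m_f(t)=0$ for $t\ge(\log n)^Ct_1$.

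Since $t^p\mu(t)$ is a power of $t$, we conclude that
$$R_p(f)\le(\log n)^C\max\{t_0,\ t_1\mu(t_1)^{1/p}\}=(\log n)^Cn^{-\rho}.$$

For type (b), keep the blocks with $2^{|j|}\le1/V'$. Each meets the spectral condition, always with the same $d$ directions. Their sum therefore yields a member of $\mathcal K_t^{(d)}$.

The remainder is at most $(\log n)^CV_t^\alpha$ in $L^r$. If $\alpha r>1$, it is also at most $(\log n)^CV_t^{\alpha-1/r}$ uniformly, by Nikol'skii's inequality. These give the same bounds on $m_f$, with $\beta=\alpha$ and $\omega=\alpha r$.

### 7.4 Types (c) and (d)

**Lemma 3.** *Let $1\ge h_1\ge\dots\ge h_d>0$, with $h_1^2\le h_d$ and $\prod h_i\le h_d^{d-1}$. Let $B$ be a convex body with $|B|\le c_d\prod h_i$, and put*
$$\Lambda=\min(1,\operatorname{diam}B),\qquad b_i=\min(h_i,h_d/\Lambda).$$
*Then for any orthonormal basis $(e_i)$, some $b_ie_i$ lies outside $B-B$.*

**Proof.** Suppose all of them lie in $B-B$. If $\Lambda\le h_1$, then $b_i=h_i$, so $|B-B|\ge c\prod h_i$.

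If $\Lambda>h_1$, use also a vector of length $\Lambda$ in $B-B$. This gives $|B-B|\ge c\Lambda b_2\cdots b_d$. The logarithm of $\Lambda b_2\cdots b_d$ is concave in $\log\Lambda$. At $\Lambda=h_1$ the product equals $\prod h_i$, and at $\Lambda=1$ it equals $h_d^{d-1}$. So again $|B-B|\ge c\prod h_i$.

For small $c_d$, both cases contradict $|B-B|\le4^d|B|$. ∎

**Type (c).** Take $h_i=(ct)^{1/\alpha_i}$. Lemma 3 applies to every $B$ with $|B|\le V_t$, provided $t\ge Cn^{-\beta/(2\beta+1)}$.

Use the columns of $O(x_0)$, for some $x_0\in B$, and let $v$ be the resulting vector. For every $x\in B$, the $i$-th coordinate of $O(x)^Tv$ has modulus at most $h_i+C\Lambda|v|\le Ch_i$. For small $c$, the function $f$ is therefore within $t/4$ of a polynomial on each chord parallel to $v$.

Let $g$ be the moving average of $f$ over cubes of side $n^{-7/4}$. It is tame. Each $P_x$ has fixed degree and is bounded by $2$ on a ball of radius $h_d\ge1/n$. Its gradient there is $O(n)$, so $|f-g|\le t/2$. Thus $g\in\mathcal K^{(1)}_t$ and $m_f(t)=0$. This gives $R_p(f)\le Cn^{-\rho}$.

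**Type (d).** Put $h=(CV_t)^{2/(d+1)}$. If $h\log n\ge1$, use $g=0$.

Otherwise smooth $G$ to a function $G_h$ with spectrum in $|\xi|\le h^{-1/2}$. Then $|G-G_h|\le Ch$, and the first two derivatives of $G_h$ remain bounded. Let $g=\Theta(G_h/h)$, where $\Theta$ is the normal distribution function. We have $|f-g|\le n^{-2}$ outside a subset of the cube of measure $Ch\sqrt{\log n}$.

Apply Lemma 3 with sides $(\sqrt h,\dots,\sqrt h,h)$, which is allowed because $d\le3$. Take $e_d$ along $\nabla G_h(x_0)$, for some $x_0\in B$. The resulting vector satisfies
$$|v|\le\sqrt h,\qquad|\langle\nabla G_h(x),v\rangle|\le Ch\quad(x\in B).$$

The second derivative of $z\mapsto G_h(x+zv)$ is entire, of exponential type at most one, and is $O(h)$ on the real axis. Hence $|G_h(x+zv)-G_h(x)|\le Ch$ for complex $|z|\le2$.

As $\Theta$ is bounded on horizontal strips, $g(x+zv)$ is bounded on that disc. So it is within $C2^{-D}$ of its Taylor polynomial for $|z|\le1$. After a cutoff outside the cube, $g\in\mathcal K_t^{(1)}$.

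Thus $m_f(t)\le C(\log n)V_t^{2/(d+1)}$. For $p\ge2$ this gives $R_p(f)\le(\log n)^Cn^{-\rho}$.

The upper bounds in Theorem 3 now follow from Theorems 1 and 2. The exceptional event contributes at most $2n^{-2}$ to the risk.

### 7.5 Lower bounds

We use the standard hypercube argument. Suppose a class contains $f_0+\sum_{i\le N}\zeta_i\varphi_i$ for all $\zeta\in\{0,1\}^N$. Suppose the $\varphi_i$ have disjoint supports, with $\|\varphi_i\|_2^2\le C/n$ and $\|\varphi_i\|_p\ge a$.

Under the uniform prior, any rule misjudges each $\zeta_i$ with probability at least $c$. Decode an estimate by the nearer alternative on each support. Each wrong bit then costs at least $a/2$ in $L^p$ on that support. Since $z^{1/p}\ge z$ on $[0,1]$, the minimax risk is at least $c'aN^{1/p}$.

Fix all summands except one with the least exponent.

- For (a), let $F$ consist of about $\mu(t)/V_t$ smooth bumps, with height $ct$ and sides proportional to (11). The bound is $ct\mu(t)^{1/p}$. Take $t=t_0$ and $t=t_1$.
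- For (b), use these bumps in one variable, multiplied by a fixed smooth bump in the others.
- For (c), use a constant frame and $t=t_0$.
- For (d), perturb a fixed smooth boundary by about $h^{-(d-1)/2}$ bumps of height $ch$ and width $\sqrt h$, where $h=n^{-2/(d+1)}$, as in [14]. The bound is $ch^{1/p}$.

In each case the minimax risk is at least $cn^{-\rho}$. ∎

## References

[1] Baraud, Y. and Birgé, L. (2014) Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285–314.

[2] Burkholder, D.L. and Gundy, R.F. (1970) Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* **124**, 249–304.

[3] Calderón, A.P. and Zygmund, A. (1961) Local properties of solutions of elliptic partial differential equations. *Studia Math.* **20**, 171–225.

[4] Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

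[5] Donoho, D.L. (1999) Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859–897.

[6] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* **57**, 301–369.

[7] Frieze, A. and Kannan, R. (1999) Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

[8] Goldenshluger, A. and Lepski, O. (2008) Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

[9] Goldenshluger, A. and Lepski, O. (2009) Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143**, 41–71.

[10] Goldenshluger, A. and Lepski, O. (2014) On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479–543.

[11] Goldenshluger, A. and Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

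[12] Juditsky, A.B., Lepski, O.V. and Tsybakov, A.B. (2009) Nonparametric estimation of composite functions. *Ann. Statist.* **37**, 1360–1404.

[13] Kerkyacharian, G., Lepski, O. and Picard, D. (2001) Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121**, 137–170.

[14] Korostelev, A.P. and Tsybakov, A.B. (1993) *Minimax Theory of Image Reconstruction.* Springer: New York.

[15] Lepski, O. (2015) Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43**, 1178–1242.

[16] Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* **25**, 929–947.

[17] Nemirovskii, A.S. (1985) Nonparametric estimation of smooth regression functions. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* **3**, 50–60.

[18] Nikol'skii, S.M. (1975) *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer: Berlin.

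[19] Serdyukova, N. (2026) Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

[20] Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
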